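\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Linear statistics and the extremes]{How many linear statistics are needed to characterize the univariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Extreme value theory, domain of attraction, empirical characterization, generalized Hill statistics, trimming, Mercerian theorems, contiguity.}

\begin{abstract}
Let $X_1,X_2,\dots$ be independent observations from a distribution function $F$. Lo asked for the least number of statistics whose convergence is equivalent to $F$ lying in the extremal domain of attraction $\Gamma$, and proposed a family of nine. We study this question, for convergence in probability, among the linear statistics $\sum_{i\le k}K(i/k)(X_{n-i+1,n}-X_{n-i,n})$. Here $k$ is a nondecreasing intermediate sequence, and the weights $K$ are fixed functions of bounded variation, one of them nonnegative. The statistics may be combined by arbitrary Borel maps depending on $n$. Our main result is a lower bound. If the weights vanish on $[0,\theta]$ for some $\theta>0$, two statistics can characterize $\Gamma$ only when two nonzero linear combinations of their weights are carried by disjoint intervals. Hence two such trimmed weights that are analytic on $(\theta,1)$ never suffice. Three trimmed power weights do suffice, and two fail at exactly one value of the extreme value index. Without trimming, no finite number of power weights suffices. For the spacings of the logarithms, the least number of power weights is two, with or without trimming. This proves Lo's conjecture on the Diop--Lo couple, provided that the quotient of the two statistics may be used.
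\end{abstract}

\maketitle

\section{Introduction and statement of the problem}

Let $X_1,X_2,\dots$ be independent random variables with distribution function ($df$) $F$, and write $X_{1,n}\le\dots\le X_{n,n}$ for the ordered sample of size $n$. We write $F\in D(G_\gamma)$ when $F^n(a_nx+b_n)$ converges, for some $a_n>0$ and $b_n$, to
\[
G_\gamma(x)=\exp\bigl(-(1+\gamma x)^{-1/\gamma}\bigr),\qquad 1+\gamma x>0 .
\]
The cases $\gamma>0$, $\gamma=0$ and $\gamma<0$ are those of Fr\'echet, Gumbel and Weibull. The extremal domain of attraction is $\Gamma=\bigcup_{\gamma\in\R}D(G_\gamma)$; see \cite{dHF} for the general theory. Throughout the paper, $k=k_n$ is one fixed sequence of positive integers such that
\begin{equation}
k_n\text{ is nondecreasing},\qquad k_n\to\infty,\qquad k_n/n\to0, \tag{K}
\end{equation}
and all limits of statistics are limits in probability.

Many estimators of $\gamma$ are functions of a few \emph{linear statistics}
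\begin{equation}\label{T}
T_n(K)=\sum_{i=1}^kK(i/k)\,(X_{n-i+1,n}-X_{n-i,n}),
\end{equation}
or, when $F(1)=0$, of their logarithmic versions
\begin{equation}\label{S}
S_n(K)=\sum_{i=1}^kK(i/k)\,(\log X_{n-i+1,n}-\log X_{n-i,n}).
\end{equation}
Quotients of statistics \eqref{T} are location and scale invariant. They give the estimator of Pickands \cite{pickands} and, up to the choice of plotting positions, that of Hosking and Wallis \cite{HW}. The class \eqref{S} contains Hill's estimator \cite{hill}, the kernel estimators of Cs\"org\H{o}, Deheuvels and Mason \cite{CDM}, and the Diop--Lo statistics, for which $K(u)=u^\tau$ (see \cite{DL,LD}).

We ask how many linear statistics must be observed if their asymptotic behaviour is to be equivalent to $F\in\Gamma$. Section \ref{sec2} recalls the origin of the question and makes it precise. The answers are stated in Section \ref{sec3} and proved in Section \ref{sec4}, and Section \ref{sec5} describes their limits. Section \ref{sec6} collects the technical lemmas, and the Appendix gives a counterexample for untrimmed weights.

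\section{The problem and its background}\label{sec2}

Mason \cite{mason} proved that the convergence of Hill's estimator to a positive constant characterizes the Fr\'echet domain. Lo \cite{lo} asked for a vector of statistics that does the same for all of $\Gamma$, and called it an Empirical Characterizing Statistics Family for the Extremes (ECSFEXT). He proposed nine statistics of the logarithms, some of them trimmed, and raised the question of the minimum number. He also conjectured that two Diop--Lo statistics with distinct exponents form an ECSFEXT, and reported that an earlier proof of this had been found wrong \cite[Remark 4 and Section 5.1]{lo}.

Ghosh and Resnick \cite{GR} obtained converses of Mason's type for the empirical mean excess. They treat the three domains separately and assume convergence for every intermediate sequence. Depending on the domain, they use a moment condition, the endpoint, or a given slowly varying normalization. On the deterministic side, Mercerian theorems deduce regular variation from the convergence of a quotient of integral transforms, under conditions on the zeros of Mellin transforms. See the Drasin--Shea and Jordan theorems in \cite[Chapter 5]{BGT} and the ratio theorems of Bingham and Inoue \cite{BI}. We know of no earlier lower bound in Lo's problem.

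Fix $\theta\in[0,1)$. A \emph{weight} is a left-continuous function of bounded variation on $[0,\infty)$ that vanishes outside $(\theta,1]$. We call the weights \emph{trimmed} if $\theta>0$; the statistics then ignore the $[\theta k]$ largest observations. A weight is \emph{analytic} if it is real analytic on $(\theta,1)$. The main examples are the \emph{power weights}
\[
P_\tau(u)=u^\tau\,\mathbb I_{(\theta,1]}(u),\qquad\tau>0 .
\]
A \emph{family} is a vector $\bK=(K_1,\dots,K_m)$ of linearly independent weights, with the same $\theta$, such that $K_1\ge0$. We put $\bT_n=(T_n(K_1),\dots,T_n(K_m))$.

\begin{definition}\label{def1}
The family $\bK$ is \emph{characterizing} if there are Borel maps $g_n$ from $\R^m$ to a metric space, and a subset $\mathcal S$ of that space, such that for every $df$ $F$
\[
F\in\Gamma\iff g_n(\bT_n)\text{ converges in probability to a point of }\mathcal S .
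\]
It is \emph{characterizing for the logarithms} if the same holds, among the $df$'s with $F(1)=0$, with \eqref{S} in place of \eqref{T}.
\end{definition}

In other words, some ECSFEXT can be computed from these $m$ statistics. The maps $g_n$ may form quotients, insert powers of $n$ as in \cite{lo}, or magnify random fluctuations. A lower bound has to exclude all of these possibilities.

\section{A solution for linear statistics}\label{sec3}

We begin with the main lower bound.

\begin{theorem}\label{th1}
Let $(K_1,K_2)$ be a characterizing family of trimmed weights. Then there are $p\in(\theta,1)$ and two nonzero linear combinations of $K_1$ and $K_2$, one vanishing on $(0,p]$ and the other on $(p,1]$. In particular, no family of two trimmed analytic weights is characterizing.
\end{theorem}

The obstruction is expressed by the Mellin transform
\[
\widehat K(z)=\int_0^1K(u)u^{-z-1}\,du,
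\]
which is entire when $K$ is trimmed. Call a real index $\gamma$ \emph{resonant} for $\bK$ if
\begin{equation}\label{res}
\widehat\bK(\gamma+iy)=\omega\,\widehat\bK(\gamma)\quad\text{for some real }y\ne0\text{ and some }\omega\in\mathbb C .
\end{equation}
Call a trimmed family \emph{ordered} if $m\ge2$, $\inf_{(\theta,1]}K_1>0$, and $K_2/K_1$ is monotone on $(\theta,1]$. A quotient with zero denominator is given the value $0$.

\begin{theorem}\label{th2}
Let $\bK$ be a family of trimmed weights and let $\gamma\in\R$.
\begin{itemize}
\item[(i)] If $\gamma$ is resonant, there are $F_0\in D(G_\gamma)$ and $F_*\notin\Gamma$ with the following property. If a sequence $g_n(\bT_n)$ has a constant limit under each $F\in D(G_\gamma)$, possibly depending on $F$, then it converges under $F_*$ to the same limit as under $F_0$.
\item[(ii)] If $\bK$ is ordered and $\gamma$ is not resonant, then for every $df$ $F$
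\[
F\in D(G_\gamma)\iff\bT_n/T_n(K_1)\to\widehat\bK(\gamma)/\widehat K_1(\gamma).
\]
\end{itemize}
Hence an ordered family is characterizing if and only if it has no resonant index.
\end{theorem}

For power weights everything can be made explicit. Put $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\min(\gamma,0)$.

\begin{theorem}\label{th3}
Let $0<\tau<\rho$, and consider the assertion that, for every $df$ $F$,
\begin{equation}\label{ratio}
F\in D(G_\gamma)\iff T_n(P_\rho)/T_n(P_\tau)\to\widehat P_\rho(\gamma)/\widehat P_\tau(\gamma).
\end{equation}
\begin{itemize}
\item[(i)] If $\theta>0$, it is true for every real $\gamma\ne(\tau+\rho)/2$ and false for $\gamma=(\tau+\rho)/2$. Any three trimmed power weights with distinct exponents form a characterizing family.
\item[(ii)] If $\theta=0$, it is true for every $\gamma<\tau$. The limit is then $(\tau-\gamma)/(\rho-\gamma)$.
\item[(iii)] Let $0\le\theta<1$, $\gamma\in\R$ and $F(1)=0$. Then $F\in D(G_\gamma)$ if and only if
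\[
\Bigl(S_n(P_\tau),\ \frac{S_n(P_\rho)}{S_n(P_\tau)}\Bigr)\to\Bigl(\gamma_+\widehat P_\tau(0),\ \frac{\widehat P_\rho(\gamma_-)}{\widehat P_\tau(\gamma_-)}\Bigr).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{th4}
The least size of a characterizing family of power weights is given by the following table, where $\infty$ means that no finite family is characterizing.
\[
\begin{array}{l|cc}
 & \theta=0 & 0<\theta<1\\ \hline
\text{spacings of the logarithms} & 2 & 2\\
\text{spacings of the observations} & \infty & 3
\end{array}
\]
The first row remains the minimum among all families. The entry $3$ remains the minimum among all families of trimmed analytic weights.
\end{theorem}

\begin{remark}
Theorem \ref{th3}(iii) with $\theta=0$ settles the conjecture on the Diop--Lo couple. The couple $(S_n(P_\tau),S_n(P_\rho))$ itself tends to $(0,0)$ for every bounded law, attracted or not. So the conjecture is false if no transformation is allowed, and it is true once the quotient is formed.
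\end{remark}

\begin{remark}\label{remsplit}
The exception left by Theorem \ref{th1} does occur. Take $K_2(u)=u\,\mathbb I_{(\theta,p]}(u)$ and $K_1=K_2+\mathbb I_{(p,1]}$. This family compares a Hill sum with the spacing below it, as the statistic $T_n(6)$ of \cite{lo} does. It is ordered, and Lemma \ref{lem5} shows that it has no resonant index. Hence it is characterizing.
\end{remark}

\section{Proofs of the theorems}\label{sec4}

The Facts and Lemmas quoted below are in Section \ref{sec6}. The letter $C$ denotes positive constants that may change from line to line.

Let $Q(t)=F^{-1}(1-e^{-t})$ for $t>0$, and let $\mu$ be the measure with $\mu[s,t)=Q(t)-Q(s)$. Put $\mu_t=\mu(t+\cdot)$. By \cite[Theorem 1.1.6]{dHF}, $F\in D(G_\gamma)$ if and only if, for some positive function $a$,
\begin{equation}\label{doa}
\mu_t/a(t)\to e^{\gamma s}ds\quad\text{vaguely on }\R,\text{ as }t\to\infty .
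\end{equation}
In that case $a(t+s)/a(t)\to e^{\gamma s}$ locally uniformly.

We take $X_i=Q(E_i)$ with independent standard exponential variables $E_i$, and set $N_n(t)=\#\{i\le n:E_i>t\}$ and $t_n=\log(n/k)$. Then
\begin{equation}\label{rep}
T_n(K)=\int K\bigl(N_n(t)/k\bigr)\,\mu(dt).
\end{equation}
By Chebyshev's inequality and monotonicity,
\begin{equation}\label{lln}
N_n(t_n+s)/k\to e^{-s}\quad\text{locally uniformly in }s,\text{ in probability}.
\end{equation}
Finally, put $L=\log(1/\theta)$, $\kappa_j(s)=K_j(e^{-s})$ and $\widetilde h(z)=\int e^{zs}h(s)\,ds$. Thus $\kappa_j$ vanishes outside $[0,L)$ and $\widetilde\kappa_j=\widehat K_j$.

\subsection{Proof of Theorem \ref{th1}}
By Theorem \ref{th2}(i), which is proved in the next subsection, the family has no resonant index. Put
\[
h_x=\widehat K_1(x)\kappa_2-\widehat K_2(x)\kappa_1,\qquad W(x,y)=\widetilde h_x(x+iy).
\]
Since $\widehat K_1(x)>0$ for real $x$, a zero of $W$ with $y>0$ would make $x$ resonant. So $W$ has a smooth argument $\Theta$ on the half-plane $\{x\in\R,\ y>0\}$, and
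\[
\partial_y\Theta(x,y)=\re\bigl(\widetilde h_x'/\widetilde h_x\bigr)(x+iy).
\]
We shall compare the speeds at which $W$ turns along two distant vertical lines.

Let $\mathcal V$ be the real span of $\kappa_1$ and $\kappa_2$. For $h\in\mathcal V\setminus\{0\}$, let $[\alpha(h),\beta(h)]$ be the convex hull of the essential support of $h$. Each of $\alpha$ and $\beta$ takes at most two values. Put $\alpha^*=\max\alpha$ and $\beta_*=\min\beta$. It suffices to prove that $\beta_*\le\alpha^*$. Indeed, $p=e^{-\beta_*}$ then has the stated property, by left-continuity, and a nonzero analytic function cannot vanish on an interval.

Fix $w\in C_c^\infty(1,2)$ with $w\ge0$ and $\int w=1$, and define
\[
\mathcal M_R(x)=\int w(\eta)\,(\partial_y\Theta)(x,R\eta)\,d\eta=-\frac1R\int w'(\eta)\,\Theta(x,R\eta)\,d\eta .
\]
Let $\varepsilon>0$ and $R\to\infty$.

\step{(S1)} $\liminf\mathcal M_R(\varepsilon R)\ge\beta_*$ and $\limsup\mathcal M_R(-\varepsilon R)\le\alpha^*$.

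\step{Proof of (S1).} The first inequality is Lemma \ref{lem1} for the functions $h_{\varepsilon R}$. For the second, apply the lemma to the reflected space and the functions $h_{-\varepsilon R}(-s)$. Reflection replaces $\beta_*$ by $-\alpha^*$. Since the functions are real, it replaces $\re(\widetilde h'/\widetilde h)(x+iy)$ by $-\re(\widetilde h'/\widetilde h)(-x+iy)$.

\step{(S2)} $\limsup|\mathcal M_R(\varepsilon R)-\mathcal M_R(-\varepsilon R)|\le C\varepsilon$, with $C$ independent of $\varepsilon$.

\step{Proof of (S2).} We use Backlund's way of bounding an argument \cite[Section 9.4]{tit}. For fixed $y>0$, the function $x\mapsto W(x,y)$ is entire, and $|W(x,y)|\le Ce^{2L|x|}$ for complex $x$, uniformly in $y$. The entire function
\[
f(x)=\frac12\Bigl(\frac{W(x,y)}{W(0,y)}+\overline{\frac{W(\bar x,y)}{W(0,y)}}\Bigr)
\]
has $f(0)=1$. By Jensen's formula on the disc of radius $2X$, it has at most
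\[
\bigl(4LX+\log(C/|W(0,y)|)\bigr)/\log2
\]
zeros in $[-X,X]$. On the real axis, $f$ is the real part of $W(x,y)/W(0,y)$. Hence $\Theta(\cdot,y)$ changes by at most $\pi$ over an interval free of zeros of $f$, and
\[
|\Theta(X,y)-\Theta(-X,y)|\le C\bigl(1+X+\bigl|\log|W(0,y)|\bigr|\bigr).
\]
Taking $X=\varepsilon R$ gives
\[
|\mathcal M_R(\varepsilon R)-\mathcal M_R(-\varepsilon R)|\le C\varepsilon+\frac C{R^2}\int_R^{2R}\bigl(1+\bigl|\log|\widetilde h_0(iy)|\bigr|\bigr)\,dy .
\]
The last term tends to zero by Fact 1, since $h_0\ne0$. This proves (S2).

\medskip
Together, (S1) and (S2) give $\beta_*-\alpha^*\le C\varepsilon$ for every $\varepsilon>0$. \qed

\subsection{Proof of Theorem \ref{th2}(i)}\label{sub42}
For later use, we also allow $\theta=0$ here, provided that $\gamma=-1$. Let $y>0$ and $\omega$ satisfy \eqref{res}; the sign of $y$ can be changed by conjugation. Since $K_1\ge0$, we have $|\omega|\le1$. Define $F_0$ and $F_*$ by $Q_0(0)=Q_*(0)=1$ and
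\[
Q_0'(t)=e^{\gamma t},\qquad Q_*'(t)=e^{\gamma t}\bigl(1+\tfrac12\cos yt\bigr).
\]
Periodic perturbations are a classical source of laws outside $\Gamma$; compare the appendices of \cite{mason} and \cite{lo}. Clearly $F_0\in D(G_\gamma)$. Under $F_*$, along the multiples of $2\pi/y$, the measure $\mu_t$ is proportional to $e^{\gamma s}(1+\frac12\cos ys)\,ds$ on $(-t,\infty)$. So \eqref{doa} fails for every index, and $F_*\notin\Gamma$.

Put $\chi_n=1+\frac12\re(\omega e^{iyt_n})\in[\frac12,\frac32]$. Let $q_n^*$ and $q_n^0$ be primitives on $\R$ of
\[
e^{\gamma s}\bigl(1+\tfrac12\cos y(t_n+s)\bigr)\qquad\text{and}\qquad\chi_ne^{\gamma s}.
\]
By \eqref{res}, the integrals of these two functions against $\bK(e^{-s})$ are both equal to $\chi_n\widehat\bK(\gamma)$. We now use the notation $Z_n$, $z_n$, $\Psi$ introduced before Lemma \ref{lem2}. By part (a) of that lemma, $z_n(q_n^*)-z_n(q_n^0)\to0$, and the matrix with columns $z_n(\Psi_r)$ tends to the identity. So there are vectors $v_n\to0$ such that, for large $n$,
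\[
q_n^1=q_n^0+v_n\cdot\Psi\quad\text{satisfies}\quad z_n(q_n^1)=z_n(q_n^*).
\]
Apply part (b) to both sequences. For any Borel sets $B_n$, and along any subsequence,
\begin{equation}\label{contig}
\PP\bigl(e^{\gamma t_n}Z_n(q_n^1)\in B_n\bigr)\to0\iff\PP\bigl(e^{\gamma t_n}Z_n(q_n^*)\in B_n\bigr)\to0 .
\end{equation}
Under $F_*$ we have $\bT_n=e^{\gamma t_n}Z_n(q_n^*)$.

Let $b$ be the limit of $g_n(\bT_n)$ under $F_0$, and suppose that $g_n(\bT_n)$ does not tend to $b$ under $F_*$. Then for some $\delta>0$ the sets $B_n=\{x:\operatorname{dist}(g_n(x),b)>\delta\}$ satisfy
\begin{equation}\label{bad}
\PP\bigl(e^{\gamma t_n}Z_n(q_n^*)\in B_n\bigr)\ge\delta
\end{equation}
along a sequence $n_1<n_2<\cdots$. Put $J_n=[t_n-1,2\log n]$. With probability tending to one, $J_n$ contains $E_{n-k,n},\dots,E_{n,n}$, and then $\bT_n$ depends on $\mu$ only through its restriction to $J_n$.

Thin the sequence so that the intervals $J_{n_j}$ are disjoint and the gaps between them tend to infinity. Let $\lambda$ be the continuous function that equals $1$ on $J_{n_j}$ for odd $j$ and to the left of $J_{n_1}$, equals $\chi_{n_j}$ on $J_{n_j}$ for even $j$, and is linear in the gaps. Define $F_1$ by $Q_1(0)=1$ and
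\[
Q_1'(t)=\lambda(t)e^{\gamma t}+\sum_{j\text{ even}}e^{\gamma t_{n_j}}\,v_{n_j}\cdot\Psi'(t-t_{n_j}).
\]
If $n_1$ is large enough, the $j$th term is supported in $J_{n_j}$ and $Q_1'>0$. Moreover $Q_1'(t)\sim\lambda(t)e^{\gamma t}$, and $\lambda(t+s)/\lambda(t)\to1$ locally uniformly. Thus $F_1\in D(G_\gamma)$, and $g_n(\bT_n)$ has a limit under $F_1$.

This limit is $b$, because $Q_1'=Q_0'$ on $J_{n_j}$ for odd $j$. For $n=n_j$ with $j$ even, we have $\bT_n=e^{\gamma t_n}Z_n(q_n^1)$ under $F_1$ with probability tending to one. So the left side of \eqref{contig} holds along these indices, which contradicts \eqref{bad}. \qed

\subsection{Proof of Theorem \ref{th2}(ii)}\label{sub43}
We use the following form of the continuous mapping theorem. Suppose that nonincreasing functions $u_j$ tend to $e^{-s}$ locally uniformly, that $\nu_j\to\nu$ vaguely, and that $\nu$ has no atom at $M$ or at a jump of $K(e^{-s})$. Then
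\begin{equation}\label{cmt}
\int_{s<M}K(u_j(s))\,\nu_j(ds)\to\int_{s<M}K(e^{-s})\,\nu(ds).
\end{equation}
For a trimmed weight the restriction $s<M$ may be dropped.

\step{(S3)} If \eqref{doa} holds, then $T_n(K)/a(t_n)\to\widehat K(\gamma)$ for every trimmed weight $K$, and for the untrimmed weight $P_\tau$ when $\tau>\gamma$.

\step{Proof of (S3).} The trimmed case follows from \eqref{rep}, \eqref{lln} and \eqref{cmt}. In the other case take $\gamma<\gamma'<\tau$. Iterating $a(t+1)/a(t)\to e^\gamma$ gives $\mu_t[j,j+1)\le Ca(t)e^{\gamma'j}$ for large $t$ and all $j\ge0$. By the upper bound of Fact 3, the part of $T_n(P_\tau)/a(t_n)$ coming from $[t_n+M,\infty)$ is at most $C\lambda^\tau e^{(\gamma'-\tau)M}$ with probability at least $1-\varepsilon$. Letting $M\to\infty$ proves (S3).

\medskip
This gives the direct half of the theorem. For the converse we first remove the randomness. We then follow the usual Mercerian scheme of passing to a convolution equation \cite[Chapter 5]{BGT}.

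Put $c_j=\widehat K_j(\gamma)/\widehat K_1(\gamma)$ and assume that $T_n(K_j)/T_n(K_1)\to c_j$ for all $j$. There are $\varepsilon_n\to0$ such that, with probability tending to one, $T_n(K_1)>0$, each quotient is within $\varepsilon_n$ of its limit, and the error in \eqref{lln} is at most $\varepsilon_n$ for $|s|\le1/\varepsilon_n$. For each large $n$, select one outcome with these properties. The outcome can also be required to lie in any prescribed event of probability at least $1/4$.

Let $n(t)$ be the least $n$ with $t_n\ge t$. It is nondecreasing in $t$. By (K), $t_{n+1}-t_n\le1/n$, so $t_{n(t)}-t\to0$. At the selected outcome put $u_t(s)=N_{n(t)}(t+s)/k_{n(t)}$. These are nonrandom nonincreasing functions, they tend to $e^{-s}$ locally uniformly, and
\begin{equation}\label{det}
\int(K_j-c_jK_1)(u_t)\,d\mu_t=o(\Sigma_t),\qquad\text{where }\Sigma_t=\int K_1(u_t)\,d\mu_t>0 .
\end{equation}
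In particular $\mu[t,\infty)>0$ for every $t$.

\step{(S4)} There are $\eta,D>0$ such that, for large $t$,
\begin{equation}\label{harnack}
\mu[t-\eta,t+D+\eta)\le C\mu[t,t+D).
\end{equation}

\step{Proof of (S4).} Changing the sign of $K_2$ if necessary, suppose that $\kappa_2/\kappa_1$ is nondecreasing on $[0,L)$. It is bounded and not constant, and $c_2$ is its mean for a positive density on $[0,L)$. So, for small $\eta,\delta>0$, the function $\kappa_2/\kappa_1-c_2$ is at most $-\delta$ on $[0,4\eta]$ and at least $\delta$ on $[L-4\eta,L)$.

For large $t$ we have $|s+\log u_t(s)|<\eta$ on $[-1,L+1]$. Write $\Sigma_t=\Sigma'+\Sigma''$, where $\Sigma'$ is the part on which $-\log u_t\ge L-4\eta$. By \eqref{det}, $\delta\Sigma'\le C\Sigma''+o(\Sigma_t)$, so $\Sigma'\le C\Sigma''$. As $K_1$ is bounded above and below on $(\theta,1]$, this yields
\[
\mu_t[L-2\eta,L-\eta)\le C\mu_t[-\eta,L-2\eta).
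\]
The same argument at the other end gives $\mu_t[\eta,2\eta)\le C\mu_t[2\eta,L+\eta)$. After translation, these two inequalities prove (S4) with $D=L-\eta$.

\medskip
Let $\nu$ be one of the vague limits given by Lemma \ref{lem3}, and put $h_j=\kappa_j-c_j\kappa_1$ for $j\ge2$. Apply \eqref{det} at $t+r$ and use \eqref{cmt}. For all but countably many $r$,
\[
\int h_j(s-r)\,\nu(ds)=0,\qquad j=2,\dots,m .
\]
There is $s_0$ such that $(s-s_0)h_2(s)\ge0$ for all $s$. So $e^{-xs_0}\widetilde h_2(x)$ has a positive derivative on $\R$. Hence $\gamma$ is the only real zero of $\widetilde h_2$, and it is simple. A common zero $\gamma+iy$ of the $\widetilde h_j$, with $y\ne0$, would make $\gamma$ resonant. By Lemma \ref{lem4}, $\nu$ is a multiple of $e^{\gamma s}ds$. By Lemma \ref{lem3}, $F\in D(G_\gamma)$. \qed

\subsection{Proof of Theorem \ref{th3}}
Families of at least two trimmed power weights are ordered. By Lemma \ref{lem5}, the only resonant index of $(P_\tau,P_\rho)$ is $(\tau+\rho)/2$. An index that is resonant for a triple is resonant for each of its pairs, so a triple has none. Part (i) follows from Theorem \ref{th2} and (S3).

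The direct half of (ii) is (S3). For the converse, assume that the quotient tends to $c=(\tau-\gamma)/(\rho-\gamma)\in(0,1)$. The construction of $u_t$ applies again, and gives \eqref{det} with $K_1=P_\tau$, $K_2=P_\rho$ and $c_2=c$. As nothing is assumed about $F$, we must first show that the largest observations are negligible.

\step{(S5)} The outcomes can be selected so that, for all $M\ge1$ and $t\ge t_0$,
\[
\int_{s\ge M}P_\tau(u_t)\,d\mu_t\le\epsilon(M)\,\Sigma_t,\qquad\text{where }\epsilon(M)\to0\text{ as }M\to\infty .
\]

\step{Proof of (S5).} We have $\PP(E_{n,n}\le\log n)\to e^{-1}$. By Fact 3, for a suitable $\lambda$ and large $n$, each of the events
\begin{align*}
\Omega_n^-&=\{N_n(t)\ge\lambda^{-1}ne^{-t}\text{ for }0\le t\le\log n\},\\
\Omega_n^+&=\{N_n(t)\le\lambda ne^{-t}\,\mathbb I_{[0,\log n)}(t)\text{ for }t\ge0\}
\end{align*}
has probability at least $1/4$. Put $\sigma(dt)=e^{-\tau t}\mu(dt)$ and $\Lambda(t)=\log n(t)$. The function $\Lambda$ is nondecreasing, and $\Lambda(t)-t\ge\log k_{n(t)}\to\infty$.

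First select the outcomes in $\Omega_n^-$. Let $v^{\rho-\tau}=c/2$ and $b=2-\log v$. Since $P_\rho\le\frac c2P_\tau+\mathbb I_{[v,1]}$, relation \eqref{det} gives $\Sigma_t\le C\mu_t[-1,b-1)$. On the other hand, $\Sigma_t\ge\lambda^{-\tau}e^{\tau t}\sigma[t+1,\Lambda(t))$. Use these two bounds at $t+1$. As $b>2$, we get, for large $t$,
\begin{equation}\label{fwd}
\sigma[t+b,\Lambda(t))\le C_0\,\sigma[t,t+b).
\end{equation}
This is a property of $F$ alone. Put $\vartheta=C_0/(1+C_0)$. Applying \eqref{fwd} at $t'\ge t$, where $\Lambda(t')\ge\Lambda(t)$, gives $\sigma[t'+b,\Lambda(t))\le\vartheta\,\sigma[t',\Lambda(t))$. By iteration,
\[
\sigma[t+1+jb,\Lambda(t))\le(1+C_0)\,\vartheta^j\,\sigma[t+1,t+1+b),\qquad j\ge0 .
\]
Now select the outcomes afresh, in $\Omega_n^+$. For the new functions $u_t$,
\[
\int_{s\ge1+jb}P_\tau(u_t)\,d\mu_t\le Ce^{\tau t}\sigma[t+1+jb,\Lambda(t))\le C\vartheta^j\mu_t[1,1+b)\le C\vartheta^j\Sigma_t .
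\]
This proves (S5).

\medskip
We keep this second selection. Put $\delta=(1-c)/2$, and choose $\eta\in(0,1/8)$ such that $P_\rho-cP_\tau\ge\delta P_\tau$ on $[e^{-4\eta},1]$. Choose $D\ge b$ with $\epsilon(D)\le\delta/4$. Let $\Sigma''$ be the part of $\Sigma_t$ on which $s<D$ and $-\log u_t>4\eta$. Since $|P_\rho-cP_\tau|\le P_\tau$, we obtain from \eqref{det} and (S5)
\[
\delta\Sigma_t\le2\Sigma''+2\epsilon(D)\Sigma_t+o(\Sigma_t).
\]
Hence $\mu_t[\eta,2\eta)\le C\Sigma_t\le C\mu_t[2\eta,D)$. Also, \eqref{fwd} gives $\mu_t[D,D+\eta)\le C\mu_t[0,b)$. So \eqref{harnack} holds.

Let $\nu$ be a limit given by Lemma \ref{lem3}, and put
\[
A_\tau(r)=\int_{[r,\infty)}e^{-\tau(s-r)}\,\nu(ds).
\]
For fixed $r$, the quotient $\Sigma_{t+r}/\mu[t,t+D)$ is bounded. By (S5), \eqref{cmt} and $P_\rho\le P_\tau$, the functions $A_\tau$ and $A_\rho$ are finite, and we may pass to the limit in \eqref{det}. This gives $A_\rho=cA_\tau$ almost everywhere. In the sense of distributions, $A_\tau'=\tau A_\tau-\nu$ and $A_\rho'=\rho A_\rho-\nu$. Subtracting, we find
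\[
A_\tau'=\frac{\tau-c\rho}{1-c}\,A_\tau=\gamma A_\tau .
\]
So $\nu=(\tau-\gamma)A_\tau(s)\,ds$ is a multiple of $e^{\gamma s}ds$, and Lemma \ref{lem3} proves (ii).

For (iii), apply (i) or (ii) to the variables $\log X_i$ with the index $\gamma_-\le0$. The quotient has the stated limit if and only if their law satisfies \eqref{doa} with index $\gamma_-$. In that case $S_n(P_\tau)/a(t_n)\to\widehat P_\tau(\gamma_-)$ by (S3), and $a(t)\sim a(t_{n(t)})$. So the first coordinate has the stated limit if and only if $a(t)\to\gamma_+$. Fact 4 completes the proof. \qed

\subsection{Proof of Theorem \ref{th4}}
The upper bounds are in Theorem \ref{th3}. For a family of one weight, \eqref{res} holds trivially with $\gamma=-1$. Subsection \ref{sub42} applies for every $\theta\in[0,1)$ and shows that the family is not characterizing. The three laws used there are carried by $[1,\infty)$, so we may take them as laws of $\log X$. By Fact 4, $F_0$ and $F_1$ then give laws of $X$ in $D(G_{-1})$, while $F_*$ gives a law outside $\Gamma$. Hence one weight is not characterizing for the logarithms either. Theorem \ref{th1} excludes pairs of trimmed analytic weights. The entry $\infty$ is proved in the Appendix. \qed

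\section{Concluding comments}\label{sec5}

\subsection{Scope}
The lower bounds concern linear statistics with weights that do not depend on $n$, and characterization through limits in probability. They do not apply to nonlinear statistics such as the quadratic statistic $A_n$ of \cite{lo}, and we have not treated the conjecture about $A_n$ made there. Our trimming removes a fixed proportion of the $k$ largest observations, whereas the trimming in \cite{lo} removes $o(k)$ of them.

\subsection{An open question}
For ordered families, Theorem \ref{th2} shows that arbitrary maps $g_n$ characterize $\Gamma$ only when the simple quotients already do. We do not know whether this remains true for all trimmed families.

\section{Technical lemmas}\label{sec6}

We use the following known results.

\step{Fact 1} (see \cite{boas}). Let $h\ne0$ be integrable with compact support, and let $\beta(h)$ be the right end of its essential support. Then
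\[
\limsup_{x\to+\infty}\frac{\log|\widetilde h(x)|}x=\beta(h),\qquad\int\frac{\bigl|\log|\widetilde h(iy)|\bigr|}{1+y^2}\,dy<\infty .
\]
Also, an entire quotient of two entire functions of exponential type is of exponential type.

\step{Fact 2} (\cite[Theorem 4.1.9]{hor}). Consider a sequence of subharmonic functions on a domain, locally uniformly bounded above. Either it tends to $-\infty$ locally uniformly, or it has a subsequence that converges in $L^1_{\rm loc}$.

\step{Fact 3} (\cite[Chapter 10]{SW}). For each $\varepsilon>0$ there is $\lambda$ such that, for every $n$, with probability at least $1-\varepsilon$,
\[
N_n(t)\le\lambda ne^{-t}\ \text{ for }t\ge0,\qquad N_n(t)\ge\lambda^{-1}ne^{-t}\ \text{ for }0\le t<E_{n,n}.
\]

\step{Fact 4.} Let $F(1)=0$. Then $F\in D(G_\gamma)$ if and only if the law of $\log X$ satisfies \eqref{doa} with index $\gamma_-$ and $a(t)\to\gamma_+$. For $\gamma<0$ the last condition is automatic. Necessity is in \cite[Lemma 1.2.9 and Section 3.5]{dHF}, and sufficiency follows by exponentiation.

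\step{Fact 5.} Suppose that two probability densities $f$ and $f_1$ agree outside a set of $f$-probability $p$, on which $|f_1/f-1|\le\delta$. Then the laws $\PP$ and $\PP_1$ of the corresponding samples of size $n$ satisfy $\PP_1(B)^2\le e^{np\delta^2}\PP(B)$ for all $B$. This is the Cauchy--Schwarz inequality, and it is the usual second moment criterion for Le Cam's contiguity.

\medskip
In the first lemma, $\mathcal V$ is any two-dimensional space of real integrable functions with compact support. The number $\beta_*$ and the function $w$ are as in the proof of Theorem \ref{th1}.

\begin{lemma}\label{lem1}
Let $h_j\in\mathcal V\setminus\{0\}$, $R_j\to\infty$ and $\varepsilon>0$. If $\widetilde h_j(R_j(\varepsilon+i\eta))\ne0$ for $1\le\eta\le2$, then
\[
\liminf_{j\to\infty}\int w(\eta)\,\re\frac{\widetilde h_j'}{\widetilde h_j}\bigl(R_j(\varepsilon+i\eta)\bigr)\,d\eta\ge\beta_* .
\]
\end{lemma}

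\begin{proof}
We may pass to subsequences and multiply each $h_j$ by a constant. On the half-plane $\mathbb H=\{\zeta=\xi+i\eta:\xi>0\}$, consider the subharmonic functions $U_j(\zeta)=R_j^{-1}\log|\widetilde h_j(R_j\zeta)|$.

\emph{Step 1.} Suppose that $\|h_j\|_1=1$, $h_j\to h$ in $L^1$, and $\beta(h_j)=\beta(h)=b$. We claim that $U_j\to b\xi$ in $L^1_{\rm loc}(\mathbb H)$.

The functions $V_j=b\xi-U_j$ are nonnegative and superharmonic. If the claim fails, then along a subsequence their means are at least $\delta>0$ on some closed disc $\Delta$, with centre $\zeta_0$ and radius $r<\re\zeta_0/3$. The mean value inequality on discs of radius $2r$ gives $V_j\ge\delta/4$ on $\Delta$. By the minimum principle,
\[
V_j(\zeta)\ge\delta'\log\bigl|(\zeta+\bar\zeta_0)/(\zeta-\zeta_0)\bigr|\quad\text{on }\mathbb H\setminus\Delta,
\]
with $\delta'>0$ independent of $j$. Hence $V_j(\xi)\ge\delta''\xi$ for small real $\xi>0$, with $\delta''>0$. Take $\xi=x/R_j$ and let $j\to\infty$. We obtain $|\widetilde h(x)|\le e^{(b-\delta'')x}$ for every $x>0$, which contradicts Fact 1.

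\emph{Step 2.} In general, after normalization and along a subsequence, $U_j$ converges in $L^1_{\rm loc}(\mathbb H)$ to a convex function $v(\xi)$ whose slopes are at least $\beta_*$.

If $\beta$ is constant on $\mathcal V\setminus\{0\}$, this follows from Step 1 and compactness of the unit sphere. Otherwise, take a basis $f,g$ of unit vectors with $\beta(f)=\beta_*<\beta(g)$. Write $h_j=c_jf+d_jg$, normalized by $\max(|c_j|,|d_j|)=1$. We may assume that $R_j^{-1}\log|c_j|\to c$ and $R_j^{-1}\log|d_j|\to d$ in $[-\infty,0]$, with $\max(c,d)=0$. Apply Step 1 to the constant sequences $f$ and $g$, and pass to a subsequence that converges almost everywhere. The two terms of $\widetilde h_j$ have different exponential rates except on at most one vertical line. So, almost everywhere,
\[
U_j\to v(\xi)=\max\bigl(c+\beta_*\xi,\ d+\beta(g)\xi\bigr).
\]
By Fact 2, a further subsequence converges in $L^1_{\rm loc}$.

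\emph{Step 3.} Put $M_j(\xi)=\int U_j(\xi+i\eta)w(\eta)\,d\eta$ and $B_j(\xi)=\int U_j(\xi+i\eta)w''(\eta)\,d\eta$. Then $M_j\to v$ and $B_j\to v\int w''=0$ in $L^1_{\rm loc}(0,\infty)$. Subharmonicity gives $M_j''+B_j\ge0$ in the sense of distributions. The function $M_j$ is smooth near $\varepsilon$, and $M_j'(\varepsilon)$ is the integral in the statement. For any smooth probability density $\psi$ with compact support in $(\varepsilon/2,\varepsilon)$, it follows that
\[
M_j'(\varepsilon)\ge-\int\psi'M_j-\int_{\varepsilon/2}^\varepsilon|B_j|\longrightarrow\int\psi v'\ge\beta_* .\qedhere
\]
\end{proof}

For the next lemma let $\bK$ be a family, and suppose either that $\theta>0$, or that $\theta=0$ and $\gamma=-1$. Put $\xi_i=E_{n-i+1,n}-t_n$ and
\[
Z_n(q)=\sum_{i=1}^k\bK(i/k)\bigl(q(\xi_i)-q(\xi_{i+1})\bigr).
\]
Let $z_n(q)$ be the same sum with each $\xi_i$ replaced by $\log(k/i)$. Both are linear in $q$.

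Choose an interval $I=[-1,s_1]$ on which the $\kappa_j$ are linearly independent modulo null sets. There are smooth functions $\Psi=(\Psi_1,\dots,\Psi_m)$, supported in the interior of $I$, such that $\int\kappa_j\Psi_r'=\delta_{jr}$. Otherwise a nontrivial combination of the $\kappa_j$ would be constant almost everywhere on $I$, and this constant would be $0$ because the $\kappa_j$ vanish on $[-1,0)$.

\begin{lemma}\label{lem2}
Let $q_n\in C^2(\R)$ satisfy $|q_n'(s)|+|q_n''(s)|\le Ce^{\gamma s}$.
\begin{itemize}
\item[(a)] We have $z_n(q_n)-\int\bK(e^{-s})q_n'(s)\,ds\to0$, and the vectors $Y_n=\sqrt k\,(Z_n(q_n)-z_n(q_n))$ are tight.
\item[(b)] Suppose also that $q_n'(s)\ge C^{-1}e^{\gamma s}$ for large $n$, and let $B_n\subset\R^m$ be Borel sets. Along any subsequence, $\PP(Y_n\in B_n)\to0$ if and only if the Lebesgue measure of $B_n\cap B$ tends to zero for every ball $B$.
\end{itemize}
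\end{lemma}

\begin{proof}
(a) The first assertion follows by dominated convergence from
\[
z_n(q)=\int\bK([ke^{-s}]/k)\,q'(s)\,ds .
\]
The variable $e^{-\xi_i}$ is $n/k$ times the $i$th uniform order statistic. The representation of these by sums of exponential variables, with Kolmogorov's inequality, gives $\max_{i\le k+1}|e^{-\xi_i}-i/k|=O_\PP(k^{-1/2})$. The functions $u\mapsto q_n(-\log u)$ have derivatives bounded by $Cu^{-\gamma-1}$, so they are uniformly Lipschitz on $(\theta/2,3)$. Summation by parts and the bounded variation of $\bK$ give tightness.

(b) For small $v\in\R^m$, the map $\varphi_v=q_n^{-1}\circ(q_n+v\cdot\Psi)$ is a diffeomorphism equal to the identity outside $I$. Uniformly for large $n$, $|\varphi_v(s)-s|+|\varphi_v'(s)-1|\le C|v|$. So the densities of $E_1-t_n$ and $\varphi_v(E_1-t_n)$ agree outside $I$. Their ratio is $1+O(|v|)$ on $I$, which has probability $O(k/n)$. Moreover, $Z_n(q_n+v\cdot\Psi)$ is the statistic $Z_n(q_n)$ computed from the sample transformed by $\varphi_v$.

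Take $v=x/\sqrt k$. Let $A_n$ be the matrix with columns $Z_n(\Psi_r)$, and put $\pi_n(x)=\PP(Y_n+A_nx\in B_n)$. Fact 5, used in both directions, gives for large $n$
\[
\pi_n(x)^2\le C_M\,\pi_n(0),\qquad\pi_n(0)^2\le C_M\,\pi_n(x)\qquad(|x|\le M).
\]
Thus, for each $M>0$, we have $\pi_n(0)\to0$ if and only if
\begin{equation}\label{avg}
\int_{|x|\le M}\pi_n(x)\,dx=\mathbb E\,\mathrm{Leb}\{|x|\le M:Y_n+A_nx\in B_n\}\to0 .
\end{equation}
By (a), $A_n$ tends to the identity in probability. Hence the event $\{|Y_n|\le r,\ \|A_n-\mathrm{Id}\|\le\frac12\}$ has probability close to one when $r$ and $n$ are large. On this event, the Lebesgue measure in \eqref{avg} lies between
\[
2^{-m}\,\mathrm{Leb}\bigl(B_n\cap\{|x|\le M/2-r\}\bigr)\quad\text{and}\quad2^m\,\mathrm{Leb}\bigl(B_n\cap\{|x|\le2M+r\}\bigr).
\]
The lower bound, with $r$ fixed and $M$ arbitrary, proves necessity. The upper bound, with $M=1$ and $r$ arbitrary, proves sufficiency.
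\end{proof}

\begin{lemma}\label{lem3}
Suppose that $\mu[t,\infty)>0$ for all $t$ and that \eqref{harnack} holds for large $t$. Put $a(t)=\mu[t,t+D)$. Every sequence $t\to\infty$ has a subsequence along which $\mu_t/a(t)$ converges vaguely, and the limit $\nu$ satisfies $\nu[s,s+1]\le Ce^{C|s|}$. If all these limits are multiples of $e^{\gamma s}ds$, then $F\in D(G_\gamma)$.
\end{lemma}

\begin{proof}
We have $a(t')\le Ca(t)$ for $|t'-t|\le\eta$. Hence $a(t')\le Ce^{C|t'-t|}a(t)$ for all large $t$ and $t'$. This shows that $a(t)>0$, and it gives relative compactness and the bound on $\nu$. A limit without atoms satisfies $\nu[0,D)=1$, which determines the multiple. So \eqref{doa} holds after $a$ is multiplied by a constant.
\end{proof}

\begin{lemma}\label{lem4}
Let $h_2,\dots,h_m$ be bounded real functions supported in $[0,L]$, $L<\infty$, none of them zero almost everywhere. Suppose that $\gamma$ is the only real zero of $\widetilde h_2$, that it is simple, and that the $\widetilde h_j$ have no common zero $\gamma+iy$ with $y\ne0$. Let $\nu$ be a positive measure such that $\nu[s,s+1]\le Ce^{C|s|}$ and $\int h_j(s-r)\,\nu(ds)=0$ for all $j$ and almost all $r$. Then $\nu$ is a multiple of $e^{\gamma s}ds$.
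\end{lemma}

\begin{proof}
We use Carleman's pair of one-sided transforms
\[
\mathcal L_+(z)=\int_{[0,\infty)}e^{-zs}\nu(ds),\qquad\mathcal L_-(z)=-\int_{(-\infty,0)}e^{-zs}\nu(ds).
\]
They converge in a right and a left half-plane respectively. For almost all $r$,
\[
f_j(r):=\int_{[0,\infty)}h_j(s-r)\,\nu(ds)=-\int_{(-\infty,0)}h_j(s-r)\,\nu(ds).
\]
So $f_j$ is essentially bounded and vanishes almost everywhere outside $[-L,0]$. By Fubini's theorem, $\widetilde f_j(-z)=\widetilde h_j(z)\mathcal L_\pm(z)$ in the respective half-planes. Thus $\mathcal L_+$ and $\mathcal L_-$ extend to one meromorphic function $\mathcal L$, whose poles are common zeros of the $\widetilde h_j$.

By Landau's theorem \cite[Chapter II, Section 5]{widder}, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence $\mathcal L_+$ converges for $\re z>\gamma$ and $\mathcal L_-$ converges for $\re z<\gamma$. The only possible pole of $\mathcal L$ is therefore a simple pole at $\gamma$. Let $c$ be its residue.

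The function $\mathcal L(z)-c/(z-\gamma)$ is entire, of exponential type by Fact 1, and bounded for $|\re z-\gamma|\ge1$. By the Phragm\'en--Lindel\"of principle it is also bounded in the remaining strip, so it is constant. It tends to zero as $z\to-\infty$, so it vanishes. Uniqueness of Laplace transforms gives $\nu=ce^{\gamma s}ds$ on both half-lines.
\end{proof}

\begin{lemma}\label{lem5}
Let $\theta>0$ and $\tau<\rho$. The family $(P_\tau,P_\rho)$ has exactly one resonant index, namely $(\tau+\rho)/2$. The family of Remark \ref{remsplit} has none.
\end{lemma}

\begin{proof}
Put $a=(\gamma-\tau)L/2$, $a'=(\gamma-\rho)L/2$ and $x=yL/2\ne0$. Then
\[
\frac{\widehat P_\tau(\gamma+iy)}{\widehat P_\tau(\gamma)}=e^{ix}\phi(a,x),\qquad\phi(a,x)=\frac a{\sinh a}\cdot\frac{\sinh(a+ix)}{a+ix},
\]
and \eqref{res} means that $\phi(a,x)=\phi(a',x)$. With $v=a^2$,
\[
1-|\phi(a,x)|^2=\frac{x^2-f(v)\sin^2x}{v+x^2},\qquad f(v)=\frac{a^2}{\sinh^2a}=\prod_{j\ge1}\Bigl(1+\frac v{\pi^2j^2}\Bigr)^{-2}.
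\]
The function $f$ is log-convex, hence convex, with $f(0)=1$ and $f'(0)=-1/3$. So $f-vf'\le1$ and $-f'\le1/3$. The derivative of $1-|\phi|^2$ with respect to $v$ has the sign of
\[
(f-vf'-x^2f')\sin^2x-x^2\le(1+x^2/3)\sin^2x-x^2<0 .
\]
The last inequality is obvious for $|x|\ge\pi$. For $0<|x|<\pi$ it follows from $\sin^{-2}x=\sum_{j\in\mathbb Z}(x+\pi j)^{-2}>x^{-2}+1/3$, where the terms $\pm j$ are paired and convexity is used.

Thus $|\phi(a,x)|$ is strictly increasing in $|a|$. Resonance forces $a'=-a$, that is, $\gamma=(\tau+\rho)/2$. At this index $a>0$ and $\phi(a',x)=\overline{\phi(a,x)}$. The number $\phi(a,x)$ is real when
\[
a\cosh a\sin x-x\sinh a\cos x=0,
\]
and the left side changes sign between $\pi$ and $2\pi$. So this index is resonant.

For the family of Remark \ref{remsplit}, let $c=\widehat K_2(\gamma)/\widehat K_1(\gamma)\in(0,1)$ and $s_0=-\log p$. The function $h=\kappa_2-c\kappa_1$ equals $-c$ on $[0,s_0)$ and $(1-c)e^{-s}$ on $[s_0,L)$. Its derivative is $A\delta_{s_0}-\varpi$, where $A>0$ and $\varpi$ is a positive measure with a nonzero absolutely continuous part. Hence
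\[
z\widetilde h(z)=\int e^{zs}\varpi(ds)-Ae^{zs_0}.
\]
This vanishes at $z=\gamma$. At $z=\gamma+iy$ with $y\ne0$, the integral therefore has modulus strictly less than $Ae^{\gamma s_0}$. So $\widetilde h(\gamma+iy)\ne0$.
\end{proof}

\section{Appendix}

\subsection{A counterexample for untrimmed power weights}
Let $\theta=0$ and $\bK=(P_{\tau_1},\dots,P_{\tau_m})$, with $0<\tau_1<\dots<\tau_m$. Fix $\gamma>\tau_m$ and put $\varphi(t)=t+\frac12\sin t$. Let $F_0\in D(G_\gamma)$ be the law of $e^{\gamma E_1}$, and let $F_*$ be the law of $e^{\gamma\varphi(E_1)}$. For $F_*$, relation \eqref{doa} fails along the multiples of $2\pi$, whatever the index, so $F_*\notin\Gamma$. We show that, for any Borel sets $B_n$,
\begin{equation}\label{app}
\PP_{F_0}(\bT_n\in B_n)\to0\ \Longrightarrow\ \PP_{F_*}(\bT_n\in B_n)\to0 .
\end{equation}
A constant limit of $g_n(\bT_n)$ under $F_0$ is then also its limit under $F_*$, so $\bK$ is not characterizing.

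For a continuous increasing function $\psi$, put
\[
V_n(\psi)=n^{-\gamma}\int_{\{N_n\le k\}}\bigl(N_n(t)^{\tau_1},\dots,N_n(t)^{\tau_m}\bigr)\,de^{\gamma\psi(t)} .
\]
Up to a nonrandom invertible diagonal matrix, this is $\bT_n$ for the sample $e^{\gamma\psi(E_i)}$. So we assume that $\PP(V_n(\mathrm{id})\in B_n)\to0$, and we prove the same for $V_n(\varphi)$.

Fix $M>r>0$. Let $s_n$ be the largest multiple of $2\pi$ not exceeding $\log n-M$. Let $\psi_n(t)=t$ for $t\le s_n$ and $\psi_n(t)=\varphi(t)$ for $t>s_n$. The densities of $\psi_n(E_1)$ and $E_1$ agree on $(0,s_n)$. Their ratio is at most $2\sqrt e$ on $(s_n,\infty)$, which has probability at most $e^{M+2\pi}/n$. By Fact 5,
\begin{equation}\label{app2}
\PP(V_n(\psi_n)\in B_n)\to0 .
\end{equation}
The difference $D_n=V_n(\varphi)-V_n(\psi_n)$ involves only $t\le s_n$. There $ne^{-t}\ge1$, so the binomial variable $N_n(t)$ satisfies $\mathbb EN_n(t)^{\tau_m}\le C(ne^{-t})^{\tau_m}$. Hence
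\begin{equation}\label{app3}
\mathbb E|D_n|\le Cn^{-\gamma}\int_0^{s_n}(ne^{-t})^{\tau_m}e^{\gamma t}\,dt\le Ce^{-(\gamma-\tau_m)M},
\end{equation}
with $C$ independent of $n$ and $M$.

Condition on $E_{1,n},\dots,E_{n-m,n}$, and suppose that $x=E_{n-m,n}-\log n$ lies in $[-r,r]$. Then $D_n$ is determined. The vector $V_n(\varphi)$ is a determined vector plus $A\Delta$. Here $A=(i^{\tau_j})_{j,i\le m}$ is a generalized Vandermonde matrix, hence invertible, and $\Delta$ consists of the top $m$ spacings divided by $n^\gamma$. Conditionally, these are distributed as the spacings of the points
\[
\exp\Bigl(\gamma\bigl(x+e_i+\tfrac12\sin(\vartheta+e_i)\bigr)\Bigr),\qquad0\le i\le m,
\]
where $\vartheta$ is $E_{n-m,n}$ modulo $2\pi$, $e_0=0$, and $e_1<\dots<e_m$ is an ordered standard exponential sample.

So $A\Delta$ has a density. By Scheff\'e's lemma, this density depends continuously in $L^1(\R^m)$ on $(x,\vartheta)\in[-r,r]\times[0,2\pi]$. Translation is uniformly continuous on compact subsets of $L^1$. Hence a shift of length at most $\delta$ changes any conditional probability by at most some $\epsilon_r(\delta)$, which does not depend on $n$ or $M$ and tends to zero with $\delta$. Therefore
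\begin{align*}
\PP(V_n(\varphi)\in B_n)\le{}&\PP(V_n(\psi_n)\in B_n)+\PP(|D_n|>\delta)\\
&+\epsilon_r(\delta)+\PP(|E_{n-m,n}-\log n|>r).
\end{align*}
Let successively $n\to\infty$, $M\to\infty$, $\delta\to0$ and $r\to\infty$. By \eqref{app2}, \eqref{app3} and the tightness of $E_{n-m,n}-\log n$, the right side tends to zero. This proves \eqref{app}. \qed

\begin{thebibliography}{99}

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem{BI} N. H. Bingham and A. Inoue (2000). Tauberian and Mercerian theorems for systems of kernels. \emph{J. Math. Anal. Appl.} 252, 177--197.

\bibitem{boas} R. P. Boas (1954). \emph{Entire Functions}. Academic Press.

\bibitem{CDM} S. Cs\"org\H{o}, P. Deheuvels and D. M. Mason (1985). Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13, 1050--1077.

\bibitem{DL} A. Diop and G. S. Lo (2009). Ratio of generalized Hill's estimator and its asymptotic normality theory. \emph{Math. Methods Statist.} 18, 117--133.

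\bibitem{GR} S. Ghosh and S. I. Resnick (2010). When does the mean excess plot look linear? arXiv:1011.6447.

\bibitem{dHF} L. de Haan and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem{hill} B. M. Hill (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

\bibitem{hor} L. H\"ormander (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

\bibitem{HW} J. R. M. Hosking and J. R. Wallis (1987). Parameter and quantile estimation for the generalized Pareto distribution. \emph{Technometrics} 29, 339--349.

\bibitem{lo} G. S. Lo (2012). How many statistics are needed to characterize the univariate extremes. arXiv:1201.5962.

\bibitem{LD} G. S. Lo and E. H. Deme (2011). A functional generalized Hill process and applications. arXiv:1111.3988.

\bibitem{mason} D. M. Mason (1982). Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} 10, 754--764.

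\bibitem{pickands} J. Pickands (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.

\bibitem{SW} G. R. Shorack and J. A. Wellner (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.

\bibitem{tit} E. C. Titchmarsh (1986). \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press.

\bibitem{widder} D. V. Widder (1941). \emph{The Laplace Transform}. Princeton University Press.

\end{thebibliography}

\end{document}
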